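# The Cognitive Load of Measuring Polarization and Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many pairwise comparisons each voter must answer before a survey can tell how well a population splits into $k$ factions. The standard measure of this is the $k$-Kemeny distance, which underlies the polarization and diversity indices and lies outside the plurality hierarchy of Ouaguenouni et al. We prove that, for arbitrary preferences over any number of alternatives, determining it within a factor $1+\varepsilon$ takes

$$\sqrt{k/\varepsilon}+k^{1/4}/\varepsilon$$

comparisons per voter, up to factors polylogarithmic in $k/\varepsilon$. For $k\ge3$ and small $\varepsilon$, the same load is necessary and sufficient to find near-optimal factions. A population can therefore be clustered with about $\sqrt k$ questions per voter, although assigning a single voter to a faction can take about $k$. The proof rests on a near-optimal multiplicative approximation, by polynomials, of the distance to a set of $k$ points. A non-adaptive protocol attains the load, with a sampling error that vanishes as more voters take part.

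## 1 Introduction

An electorate may consist of two opposed camps, of several coherent factions, or of individuals with little in common. Faliszewski et al. [8] separate these cases with the *$k$-Kemeny distance*, the average distance from a voter to the nearest of $k$ optimally chosen rankings. Their polarization and diversity indices are built on it. The definition presupposes complete rankings, which a consultation with hundreds of proposals cannot collect.

Ouaguenouni et al. [17] ask how little can be requested from each participant if disagreement is still to be measured. They grade measures using the *plurality matrix*, which lists the probability that each alternative wins in each subset, and they show that rank variance and divisiveness need only subsets of size three. The first limitation they name is that the $k$-Kemeny family escapes this framework. The following example, essentially due to Fishburn [9], shows the obstacle and suggests a way around it.

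**The plurality matrix can miss factions that two comparisons reveal.** Suppose that all voters rank $\{a,b\}$ above $\{c,d\}$. In Population 1, half hold the ranking $abcd$ and half hold $badc$. In Population 2, the four possible rankings are equally frequent. The winner of a subset depends on at most one of the two contested pairs, so the plurality matrices coincide. Yet only Population 1 consists of two unanimous factions. Asking *the same voter* about both pairs exposes the difference.

**Contributions.** We study what can be learned about factions when every voter answers at most $\lambda$ comparisons.

- We determine the load needed to approximate the $k$-Kemeny distance, and to find near-optimal factions, jointly in $k$ and $\varepsilon$ up to logarithmic factors. It does not depend on the number of alternatives, and no assumption is made on preferences.
- The lower bounds hold for adaptive protocols with any number of voters.
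- For the two-faction distance that defines polarization, we show that two comparisons give a factor $2$, and that a factor $1+\varepsilon$ takes $\Theta(1/\varepsilon)$.
- We give a protocol that asks uniformly random comparisons. For fixed $k$ and accuracy, it needs $O(m\log m)$ voters for $m$ alternatives.

**Related work.** Three lines of work are close to ours. The first concerns elicitation with small queries. Halpern et al. [11] characterize the scoring rules computable from rankings of small subsets. Chierichetti et al. [5] show that approximating all choice probabilities takes subsets of size $\Theta(\sqrt m)$. Ge et al. [10] identify a population from two comparisons per voter in a linear utility model. Mao and Wu [15] prove that groups of $\lfloor\log_2k\rfloor+1$ comparisons identify a mixture of $k$ rankings, which is the case where the $k$-Kemeny distance is zero. We show that the load becomes polynomial in $k$ once voters may deviate arbitrarily from their factions.

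The second concerns assigning one point to a center after reading few coordinates, as in explainable clustering [6, 14]. Herold et al. [12] find a $(1+\varepsilon)$-nearest center with constant probability from $O(k\log k/\varepsilon^3)$ coordinates, and prove that $\Omega(k)$ are needed. They also obtain a constant factor in expectation. In our model this gives a constant factor at load $\tilde O(k)$, the best earlier bound we know of. Our random tree, and the sampling of coordinates on which two centers differ, come from this literature.

The third is approximate degree, whose duality with indistinguishability is due to Bogdanov et al. [2]. We borrow from Sherstov [18] and Bun et al. [4] the idea of expanding an outer polynomial and approximating each term with exponentially small error. One step imitates variable-time search [1], and one lower bound uses quadratically spaced points, as in [19].

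## 2 The Model

We first define the measures and then the information available at a given load.

Let $\Pi_m$ be the set of rankings of $m$ alternatives. A **profile** $\pi$ is a distribution on $\Pi_m$, from which voters are drawn independently. The swap distance $d(\sigma,\sigma')$ is the number of pairs that $\sigma$ and $\sigma'$ order differently.

**Definition 2.1.** For a nonempty set $C$ of rankings, called **centers**, let $\Delta_C(\sigma):=\min_{c\in C}d(\sigma,c)$ and $\operatorname{cost}_\pi(C):=\mathbb E_\pi[\Delta_C]$. The **$k$-Kemeny distance** is

$$\kappa_k(\pi):=\min_{|C|\le k}\operatorname{cost}_\pi(C).$$

The polarization index of [8] is $2(\kappa_1-\kappa_2)/\binom m2$. The diversity index is a normalized sum of the terms $\kappa_k/k$.

As in [17], the **load** of a protocol is the largest number of comparisons it asks of one voter.

**Definition 2.2.** Two profiles are **$\lambda$-equivalent** if, for every list of $\lambda$ pairs, they induce the same joint distribution of answers.

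Any sequence of answers by one voter is a conjunction of comparisons. Hence a protocol of load $\lambda$, even an adaptive one, has the same transcript distribution on $\lambda$-equivalent profiles. Conversely, with enough voters it can estimate all the distributions in Definition 2.2.

**Definition 2.3.** Let $\lambda_{\rm val}(k,\varepsilon)$ be the least $\lambda$ such that, for every $m$, any two $\lambda$-equivalent profiles satisfy $\kappa_k(\pi)\le(1+\varepsilon)\kappa_k(\pi')$. Let $\lambda_{\rm find}(k,\varepsilon)$ be the least $\lambda$ such that, for every $m$, each equivalence class admits one set of at most $k$ centers that is $(1+\varepsilon)$-optimal for all its profiles.

**Example 2.4.** The two populations of Section 1 are $1$-equivalent, and their $2$-Kemeny distances are $0$ and $1/2$. So neither load $1$ nor the whole plurality matrix determines $\kappa_2$ within any finite factor.

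We encode a ranking by its comparisons, as a point of $\{0,1\}^n$ with $n=\binom m2$. Swap distance becomes Hamming distance, and we use the notation $d$ and $\Delta_C$ on the whole cube. Two profiles are $\lambda$-equivalent exactly when they give the same expectation to every polynomial of degree at most $\lambda$.

## 3 The Load Hierarchy

This section states the main result and the two approximation theorems behind it. Throughout,

$$\Lambda:=\sqrt{k/\varepsilon}+k^{1/4}/\varepsilon,$$

and a tilde hides a fixed power of $\log(k/\varepsilon)$. No hidden factor depends on $m$ or $n$. All proofs are in Appendix B.

### 3.1 Load of the $k$-Kemeny Distance

**Theorem 3.1.** *For $k\ge2$ and $0<\varepsilon\le1/80$,*

$$\lambda_{\rm val}(k,\varepsilon)=\tilde\Theta(\Lambda)\qquad\text{and}\qquad\lambda_{\rm find}(k,\varepsilon)=\tilde O(\Lambda).$$

*For $k\ge3$, also $\lambda_{\rm find}(k,\varepsilon)=\tilde\Theta(\Lambda)$.*

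There are two regimes, which meet at $\varepsilon=1/\sqrt k$. Above this point the attainable error falls like $k/\lambda^2$, and below it like $k^{1/4}/\lambda$. The upper bound comes from the following theorem, which also applies to approval ballots under Hamming distance.

**Theorem 3.2.** *Let $k\ge2$ and $0<\varepsilon\le1$. For every $n$ and every nonempty $C\subseteq\{0,1\}^n$ with $|C|\le k$, there is a polynomial $P$ of degree $\tilde O(\Lambda)$ such that*

$$\Delta_C(x)\le P(x)\le(1+\varepsilon)\Delta_C(x)\qquad\text{for all }x\in\{0,1\}^n.$$

Thus load $\tilde O(\Lambda)$ determines the cost of *every* set of $k$ centers within a factor $1+\varepsilon$.

The exponents arise as follows. A polynomial that searches among $k$ centers involves only about $q=\sqrt k$ of them in each term. With suitable sampling rates, the distances to any $q$ centers involve about $t=q/\varepsilon+1/\varepsilon^2$ sampled coordinates. The sampling noise smooths each term enough to bring its degree down to about $\sqrt{tq}$, which is of order $\Lambda$. A separate correction with signed weights keeps the error proportional to $\Delta_C(x)$, however close $x$ is to a center.

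The degree is optimal even for a weaker notion of approximation. Write $|x|$ for the Hamming weight.

**Theorem 3.3.** *For $k\ge2$ and $0<\varepsilon\le1/20$, there are integers $n,r\ge1$ and a set $C$ of $k$ points of $\{0,1\}^n$, each of weight at most $r$, such that every polynomial $P$ satisfying*

$$|P(x)-\Delta_C(x)|\le\varepsilon(r+|x|)\qquad\text{for all }x$$

*has degree $\tilde\Omega(\Lambda)$.*

### 3.2 Polarization and Coarse Approximation

For two factions the logarithmic factors disappear.

**Proposition 3.4.** *Any two $2$-equivalent profiles satisfy $\kappa_2(\pi)\le2\kappa_2(\pi')$. Moreover, $\lambda_{\rm val}(2,\varepsilon)=\Theta(1/\varepsilon)$ for $0<\varepsilon\le1$.*

Load $1$ determines $\kappa_1$, and $\kappa_2\le\frac12\binom m2$. So $O(1/\varepsilon)$ comparisons per voter determine the polarization index within $\varepsilon$. For many factions, accepting a large constant factor in the value of $\kappa_k$ does not remove the square root.

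**Proposition 3.5.** *For $k\ge2$ and $\alpha>1$, determining $\kappa_k$ within a factor $\alpha$ requires load $\Omega(\sqrt{k/\alpha})$.*

## 4 An Elicitation Protocol

We now pass from exact distributions to finitely many voters.

**Definition 4.1.** The **$\lambda$-random protocol** asks each voter about $\lambda$ pairs, drawn independently and uniformly.

**Theorem 4.2.** *Let $\lambda=\tilde O(\Lambda)$ be the degree bound of Theorem 3.2. Let $\eta,\delta\in(0,1)$ and $t:=\max\{\lambda,\lceil\ln(2k)/\eta^2\rceil\}$. From the $\lambda$-random protocol with*

$$N=O\!\left((t+1)^{2\lambda}\,\eta^{-2}\,\bigl(km\log m+\log(1/\delta)\bigr)\right)$$

*voters, one can compute estimates $\hat c(C)$ such that, with probability at least $1-\delta$, every set $C$ of at most $k$ centers satisfies*

$$\operatorname{cost}_\pi(C)-2\eta\tbinom m2\;\le\;\hat c(C)\;\le\;(1+\varepsilon)\operatorname{cost}_\pi(C)+3\eta\tbinom m2 .$$

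*In particular, a minimizer of $\hat c$ has cost at most $(1+\varepsilon)\kappa_k(\pi)+5\eta\binom m2$.*

The two errors are paid for with different resources. Recruiting more voters drives $\eta$ to zero at no extra load. By Theorem 3.1, driving $\varepsilon$ to zero requires more load, however many voters are available.

## 5 Conclusions

The $k$-Kemeny distance has no level in the plurality hierarchy, but it has a well-defined cost in cognitive load. That cost is $\tilde\Theta(\sqrt{k/\varepsilon}+k^{1/4}/\varepsilon)$ comparisons per voter, whatever the number of alternatives. To exploit this, a platform must record which answers came from the same participant.

**Limitations.** We have not optimized the logarithmic factors. The number of voters in Theorem 4.2 is exponential in the load, and we do not claim that it is optimal. Our results concern information rather than running time, and computing even $\kappa_1$ is NP-hard (see [8]). The lower bound for finding factions is proved only for $k\ge3$ and small $\varepsilon$. As in [17], voters are independent and answer without error.

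## Appendix A. Tools and omitted details

We identify a point of the cube with its set of ones, and we take polynomials on the cube to be multilinear. Approximation is always uniform. Error parameters $\eta$ in this appendix lie in $(0,1/2)$.

### A.1 Classical facts

- **(F1)** [3, 13] A conjunction of at most $t$ literals is within $\eta$ of a polynomial of degree $O(\sqrt{t\log(1/\eta)})$ in the same variables.
- **(F2)** [16] *Symmetrizing* a polynomial, that is, averaging it over the points of weight $t$, gives a polynomial in $t$ of no larger degree. If a univariate polynomial is bounded in absolute value by $B$ on $\{0,\dots,n\}$ and changes by at least $\beta$ between two consecutive points of this set, its degree is $\Omega(\sqrt{n\beta/B})$.
- **(F3)** [7] An even, $2\pi$-periodic, $\Gamma$-Lipschitz function of $\theta$ is within $O(\Gamma/D)$ of a polynomial of degree $D$ in $\cos\theta$ (Jackson). Approximating $|u|$ on $[-1,1]$ with degree $D$ incurs error $\Omega(1/D)$ (Bernstein).
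- **(F4)** [20, Theorem 8.2] If $f$ is entire and $|f(\cos z)|\le B$ for $|\operatorname{Im}z|\le\tau$, then on $[-1,1]$ it is within $2Be^{-\tau D}/\tau$ of a polynomial of degree $D$.

### A.2 Steps and procedures

**Lemma A.1.** *For $0\le a<b$ and $K>0$, some polynomial of degree $O\bigl(\frac{\sqrt{Kb}}{b-a}\log\frac1\eta\bigr)$ maps $[0,K]$ into $[0,1]$ and, on that interval, is at most $\eta$ up to $a$ and at least $1-\eta$ from $b$ on.*

We call it a **step from $a$ to $b$ on $[0,K]$**.

*Proof.* If $b>K$, take zero. Otherwise substitute $t=K\sin^2(\theta/2)$. The angles corresponding to $a$ and $b$ differ by at least $2(\sqrt b-\sqrt a)/\sqrt K\ge(b-a)/\sqrt{Kb}$. By (F3), approximate within $1/10$ the ramp that rises from $1/4$ to $3/4$ between these angles. Then compose with $z\mapsto\mathbb P[\operatorname{Bin}(s,z)>s/2]$ for $s=O(\log(1/\eta))$. ∎

A **procedure of degree $D$** is a random output whose law depends on $x$, such that each output probability is a polynomial of degree at most $D$. Procedures are only a device for building polynomials, and they are never run on a voter.

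Random choices that do not depend on $x$ cost no degree. If procedures are run in succession, each chosen according to the earlier outputs, their degrees add. A **test** is a procedure that accepts or rejects, so any polynomial with values in $[0,1]$ on the cube defines one. A majority vote reduces a test's error from $1/3$ to $\eta$ and multiplies its degree by $O(\log(1/\eta))$.

**Lemma A.2.** *Let $g_1,\dots,g_S$ be mutually exclusive conjunctions of at most $t$ literals. Some procedure of degree $O(\sqrt{t\log(S/\eta)})$ outputs $j$ with probability at least $1-\eta$ whenever $g_j(x)=1$.*

*Proof.* By (F1), take $p_j$ within $\gamma=\eta/(2S)$ of $g_j$. Output $j$ with probability $(p_j+\gamma)/(1+\eta)$. These numbers are nonnegative and sum to at most $1$. With the remaining probability, output anything. ∎

**Lemma A.3.** *Let $g$ be a conjunction of at most $k$ literals, and let $Z$ be a set of at most $k$ points. Some polynomial of degree $O(\sqrt{k\log(k/\eta)})$ in the variables of $g$ is within $\eta$ of $g$ everywhere and equals $g$ on $Z$.*

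*Proof.* Project $Z$ onto the variables of $g$, and let $\gamma=\eta/(4k)$. By (F1), take $p$ within $\gamma$ of $g$, and $p_z$ within $\gamma$ of the indicator of each $z\in Z$. The matrix $(p_z(z'))$ is within $k\gamma\le1/2$ of the identity in the $\ell_\infty$ operator norm. So there are coefficients $|\alpha_z|\le2\gamma$ with $\sum_z\alpha_zp_z=g-p$ on $Z$. This sum is everywhere at most $2\gamma(1+k\gamma)\le3\gamma$ in absolute value. Add it to $p$. ∎

### A.3 Smoothing by random deletion

**Lemma A.4.** *Let $t\ge2$, and let $\omega_1,\dots,\omega_t$ be complex numbers of modulus $1$. On $\{0,1\}^t$, the function $\prod_{i\in x}\frac{1+\omega_i}2$ is within $\eta$ of a complex polynomial of degree $O\bigl(\log t\cdot\sqrt{t\log(t/\eta)}\bigr)$.*

*Proof.* Let $E=\ln(t/\eta)$. We may assume $E\le t$, since degree $t$ is exact. Write $(1+\omega_i)/2=e^{\mathrm i\phi_i}\cos\phi_i$ with $|\phi_i|\le\pi/2$. With $B=\lceil\log_2t\rceil$, expand

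$$|\phi_i|=\sum_{b=0}^B\beta_{ib}2^{-b}+\rho_i,\qquad\beta_{ib}\in\{0,1\},\quad0\le\rho_i\le1/t.$$

Since $\cos\phi_i\le e^{-\phi_i^2/2}$, the number $\gamma_i:=\cos\phi_i\cdot\exp(\frac12\sum_b\beta_{ib}4^{-b})$ lies in $[0,1]$. Let $w_{b,\pm}(x)$ count the $i\in x$ for which $\beta_{ib}=1$ and $\phi_i$ has the given sign. Our function equals

$$\Bigl(\prod_{i\in x}\gamma_i\Bigr)\cdot\exp\Bigl(\mathrm i\sum_{i\in x}\operatorname{sgn}(\phi_i)\rho_i\Bigr)\cdot\prod_{b,\pm}\exp\Bigl(\bigl(\pm\mathrm i2^{-b}-\tfrac124^{-b}\bigr)w_{b,\pm}(x)\Bigr).$$

These $2B+4$ factors have modulus at most $1$. It therefore suffices to approximate each within $\eta/(4B+8)$ with degree $O(\sqrt{tE})$.

The first factor is the expectation of the conjunction $\prod_{i\in S}(1-x_i)$, where $S$ contains each $i$ independently with probability $1-\gamma_i$. So (F1) applies. In the second factor the exponent has modulus at most $1$, so a Taylor polynomial of degree $O(E)$ suffices.

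Each remaining factor has the form $h(w)=\exp((\mathrm i\phi-\phi^2/2)w)$, with $|\phi|\le1$ and $w\in[0,t]$. Let $\tau=\sqrt{E/t}\le1$ and $|\operatorname{Im}z|\le\tau$. Then $w=t\sin^2(z/2)$ can be written as $(\alpha+\mathrm i\beta)^2$ with $|\beta|\le\tau\sqrt t$, and

$$\ln|h(w)|=-\tfrac12(\phi\alpha+2\beta)^2+2\beta^2+\tfrac12\phi^2\beta^2\le3E.$$

By (F4), degree $O(E/\tau)=O(\sqrt{tE})$ suffices. ∎

## Appendix B. Deferred proofs

### B.1 Proof of Theorem 3.2

We may assume $|C|=k\ge2$ and $\varepsilon\le1/4$. Write $\Delta=\Delta_C$. All failure probabilities $\delta$ below are at least a fixed power of $\varepsilon/k$, so factors $\log(1/\delta)$ are absorbed by the tilde.

We first build a threshold test. We then use it to select a nearly closest center with high probability. Finally, we correct for the rare event that the selected center is far away.

**Lemma B.1.** *Let $B_1,\dots,B_k\subseteq[n]$ have size at most $r$, where $r\ge1$, and let $\theta_1,\dots,\theta_k$ be real. There is a test of degree $\tilde O(\Lambda)$ which, for every $x$ with $|x\cap\bigcup_jB_j|\le r$, does the following with probability at least $2/3$:*

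- *(yes) it accepts if $|x\cap B_j|\ge\theta_jr$ for some $j$;*
- *(no) it rejects if $|x\cap B_j|\le(\theta_j-4\varepsilon)r$ for all $j$.*

*Proof.* Discard the coordinates outside $\bigcup_jB_j$, so that the promise reads $|x|\le r$. Let $L$ be a large constant times $\ln(k/\varepsilon)$, and let $T=\lfloor\log_2k\rfloor+1$. Replacing every coordinate by the same number of copies, and scaling $r$, we may assume $r\ge2L/\varepsilon^2$.

Let $H$ be the set of coordinates lying in more than $\sqrt k$ of the sets. Then $|H|\le\sqrt k\,r$. Put

$$h_j=|x\cap B_j\cap H|/r,\qquad\ell_j=|(x\cap B_j)\setminus H|/r,\qquad\ell=\textstyle\sum_j\ell_j.$$

For every $x$ we have $\ell_j\in[0,1]$. Under the promise, $\ell\le\sqrt k$.

*Step 1: choosing sampling rates.* We find numbers $\rho_i\ge0$, for $i\in H$, with $\sum_i\rho_i\le Tr$, such that with high probability

$$V_j:=\sum_{i\in x\cap B_j\cap H}\frac1{\varepsilon+\rho_i}\le8r\qquad\text{for all }j.\tag{1}$$

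Start with $\rho=0$ and $F=[k]$. Repeat the following round at most $T$ times, stopping if $F$ is empty.

Add to each $\rho_i$ the fraction of indices $j\in F$ with $i\in B_j$. This adds at most $r$ to $\sum_i\rho_i$, and it makes the average of $V_j$ over $F$ at most $|x|\le r$.

Next, sample $I\subseteq H$ at rate $L/(\varepsilon r)$. Except with probability $e^{-\Omega(L)}$, we have $|I|\le2L\sqrt k/\varepsilon$ and $|x\cap I|\le2L/\varepsilon$. Reject if the first bound fails. Otherwise apply Lemma A.2, with error $e^{-L}$, to the conjunctions "$x\cap I=Z$" with $|Z|\le2L/\varepsilon$. This reads $x\cap I$ at degree $\tilde O(k^{1/4}/\varepsilon)$.

The sample gives an unbiased estimate of each $V_j$, which is a sum of independent terms in $[0,r/L]$. Keep in $F$ the indices whose estimate exceeds $4r$. By Chernoff's bound, except with probability $ke^{-\Omega(L)}$, all kept indices have $V_j>2r$ and all removed ones have $V_j\le8r$. By Markov's inequality, fewer than half are kept. So $F$ is empty after $T$ rounds, and (1) follows because no $V_j$ ever increases.

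*Step 2: estimating $h_j$.* Let $a_i=\lceil1/(\varepsilon+\rho_i)\rceil\le2/\varepsilon$ and $s_i=L/(\varepsilon^2ra_i)\le1/2$. Draw a fresh set $I$ that contains each $i\in H$ independently with probability $2s_i$. Let $I'$ be a uniformly random subset of $I$, and put

$$Y_j=\sum_{i\in x\cap I'\cap B_j}a_i,\qquad\hat h_j=\varepsilon^2Y_j/L.$$

The variable $\hat h_j$ has mean $h_j$ and is a sum of independent terms in $[0,2\varepsilon/L]$. By (1), its variance is at most $9\varepsilon^2/L$. Bernstein's inequality gives, except with probability $ke^{-\Omega(L)}$,

$$|\hat h_j-h_j|\le\varepsilon\qquad\text{for all }j.\tag{2}$$

We have $s_i\le L(\varepsilon+\rho_i)/(\varepsilon^2r)$. So the expected number of $i\in I$ with $\rho_i\ge\varepsilon$ is at most $4LT/\varepsilon^2$. The expected number of other elements of $I$ in any one $B_j$ is at most $4L/\varepsilon$. Reject if one of these counts exceeds twice its bound, which has probability at most $ke^{-\Omega(L)}$. From now on,

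$$\text{any $q$ of the sets $B_j$ together contain $\tilde O(q/\varepsilon+1/\varepsilon^2)$ elements of $I$.}\tag{3}$$

In particular, for every $x$, all $Y_j$ lie in $\{0,\dots,M-1\}$ for an integer $M=\operatorname{poly}(k/\varepsilon)$.

*Step 3: deciding, given $Y$.* Put $p_j=\theta_j-\hat h_j-\varepsilon$, which is a function of $Y_j$. Under (2), some $\ell_j\ge p_j$ in the yes case, and every $\ell_j\le p_j-2\varepsilon$ in the no case.

All steps below have error $\eta=\varepsilon/(100k)$. Let $1-\psi$ be a step from $\sqrt k$ to $2\sqrt k$ on $[0,k]$. When $p_j\ge2\varepsilon$, let $f_j$ be a step from $p_j-\varepsilon$ to $p_j$ on $[0,1]$. For $p\in\{2\varepsilon,4\varepsilon,8\varepsilon,\dots\}$ with $p\le1$, define

$$Z_p=\psi(\ell)\sum_{j:\;p\le p_j<2p}f_j(\ell_j),\qquad\text{and also}\qquad Z_0=|\{j:p_j<2\varepsilon\}|.$$

For fixed $Y$, the polynomial $Z_p$ has degree $\tilde O(k^{1/4}+\sqrt p/\varepsilon)$ in $x$, and $Z_0$ is constant.

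For *all* $x$ and $Y$ we have $0\le Z_p\le K_p:=\min\{k,5\sqrt k/p\}$. Indeed, if $\ell\ge2\sqrt k$ then $Z_p\le k\eta$. Otherwise at most $4\sqrt k/p$ indices have $\ell_j>p/2$, and every other index contributes at most $\eta$. Put $K_0=k$. Let $g_p$ be a step from $1/4$ to $1/2$ on $[0,K_p]$, and define

$$\Phi(Y,x)=1-\prod_p\bigl(1-g_p(Z_p)\bigr)\in[0,1],$$

where the product includes $p=0$.

Assume the promise and (2). In the yes case some $Z_p\ge1/2$, so $\Phi\ge0.99$. In the no case all $Z_p\le k\eta$, so $\Phi\le0.01$.

For fixed $Y$, the degree of $\Phi$ in $x$ is

$$\sum_{p>0}\tilde O\Bigl(\sqrt{K_p}\,\bigl(k^{1/4}+\sqrt p/\varepsilon\bigr)\Bigr)=\tilde O(\Lambda).$$

For fixed $x$, each $Z_p$ is a sum of functions of a single $Y_j$. Hence $\Phi$ is a sum of functions that each depend on at most $q=\tilde O(\sqrt k)$ of the $Y_j$.

*Step 4: averaging over $I'$.* Fix $\rho$ and $I$. Let $\zeta=e^{2\pi\mathrm i/M}$, and expand in the Fourier basis of $\mathbb Z_M^k$:

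$$\Phi(Y,x)=\sum_\xi\hat\Phi_\xi(x)\,\zeta^{\langle\xi,Y\rangle}.$$

Each $\hat\Phi_\xi$ is a polynomial of degree $\tilde O(\Lambda)$ with modulus at most $1$ on the cube. It vanishes unless $\xi$ has at most $q$ nonzero entries, which leaves at most $(kM)^q$ terms. Substituting the values of $Y$ from Step 2 gives

$$\mathbb E_{I'}\,\zeta^{\langle\xi,Y\rangle}=\prod_{i\in x\cap I}\frac{1+\omega_i}2,\qquad\omega_i=\zeta^{\,a_i\sum_{j:\,i\in B_j}\xi_j}.$$

By (3), at most $t=\tilde O(q/\varepsilon+1/\varepsilon^2)$ of the $\omega_i$ differ from $1$. Lemma A.4 approximates the product within $(kM)^{-q}/100$ at degree $\tilde O(\sqrt{tq})=\tilde O(\Lambda)$.

Summing and taking real parts, we obtain a polynomial $Q$ of degree $\tilde O(\Lambda)$ that is within $0.01$ of $\mathbb E_{I'}\Phi$ on the whole cube. Accept with probability $(Q+0.01)/1.02$. For a large enough constant in $L$, the exceptional events of Steps 1 and 2 have total probability at most $0.1$. The test is therefore correct with probability at least $2/3$. ∎

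**Lemma B.2.** *For each $c_0\in C$ there is a procedure of degree $\tilde O(\Lambda)$ which, for every $x$, outputs with probability at least $1-\delta$ a center $c$ with $d(x,c)\le\Delta(x)+\varepsilon\,d(x,c_0)$.*

*Proof.* Flip coordinates so that $c_0=\emptyset$, and list the centers by size as $B_1=\emptyset,B_2,\dots,B_k$. Then $d(x,B_j)=|x|-G_j$, where $G_j=2|x\cap B_j|-|B_j|$. Every nearest center has $G_j\ge0$. We use $\tilde O(1)$ tests, amplified so that with probability at least $1-\delta$ none of them errs.

For $2\le j\le k$, test $j$ accepts if some $l\ge j$ has $|x\cap B_l|/|B_l|\ge1/2$, and rejects if all these ratios are at most $1/4$. To build it, apply to each ratio a step from $1/4$ to $1/2$ with error $1/(4k)$, add the results, and apply a step from $1/4$ to $1/2$ on $[0,k]$. Its degree is $\tilde O(\sqrt k)$.

Declare that test $1$ accepts and test $k+1$ rejects. Binary search finds $j$ such that test $j$ accepted and test $j+1$ rejected. Then all nearest centers are among $B_1,\dots,B_j$, and $|B_j|\le4|x|$. If $j=1$, output $c_0$.

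Otherwise let $U=B_1\cup\dots\cup B_j$. For $r=|B_j|,2|B_j|,4|B_j|,\dots$, test $|x\cap U|$ with a step from $r/2$ to $r$ on $[0,k|B_j|]$, and stop at the first rejection. This takes $O(\log k)$ tests of degree $\tilde O(\sqrt k)$. It yields $|x\cap U|\le r\le4|x|$.

Lemma B.1, with accuracy $\varepsilon'$, now applies to any subfamily of $B_1,\dots,B_j$. For any $g$, it distinguishes $\max G_l\ge g$ from $\max G_l\le g-8\varepsilon'r$. As $|G_l|\le r$, binary search estimates this maximum within $9\varepsilon'r$.

Repeatedly halve the family, keeping the half with the larger estimate. The final center has $G_l$ within $18\varepsilon'r\lceil\log_2k\rceil$ of the maximum. This is at most $\varepsilon|x|$ for $\varepsilon'=\varepsilon/(72\lceil\log_2k\rceil)$. ∎

**A random tree.** For each pair of distinct centers, draw a uniformly random coordinate on which they differ. Build a tree whose root holds $C$. A node holding at least two centers picks a farthest pair among them, and splits its centers according to the coordinate drawn for that pair. The tree has fewer than $2k$ nodes and depth less than $k$. Let $g_v$ be the conjunction stating that $x$ reaches node $v$, and let $c(x)$ be the center at the leaf it reaches.

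Fix $x$ and a nearest center $c^*$. Call a pair $\{c,c'\}$ *misleading* if $x$ and $c^*$ differ on its coordinate. This has probability at most $\Delta(x)/d(c,c')$. Let $R$ be the largest distance $d(c,c')$ over misleading pairs, or $0$ if there are none. Then

$$\mathbb E[R]\le k^2\Delta(x)\qquad\text{and}\qquad d(c(x),c^*)\le R.\tag{4}$$

The second inequality holds because the paths of $x$ and $c^*$ can separate only at a node whose farthest pair is misleading.

**Lemma B.3.** *There is a procedure of degree $\tilde O(\Lambda)$ which, for every $x$, outputs with probability at least $1-\delta$ a center $J$ with $d(x,J)\le(1+2\varepsilon)\Delta(x)$.*

*Proof.* Apply Lemma A.2 to the leaves, obtaining $c(x)$ at degree $\tilde O(\sqrt k)$. By (4) and Markov's inequality, $d(x,c(x))\le(1+2k^2/\delta)\Delta(x)$ except with probability $\delta/2$. Starting from this center, apply Lemma B.2 repeatedly. After $t$ rounds the distance is at most $\Delta(x)/(1-\varepsilon)+\varepsilon^td(x,c(x))$, so $t=O(\log(k/\delta))$ rounds suffice. Share the remaining failure probability $\delta/2$ among these $t+1$ procedures. ∎

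The polynomial $\mathbb E[d(x,J)]$ does not yet prove the theorem, because a failure may cost arbitrarily more than $\Delta(x)$. The next lemma provides the correction.

**Lemma B.4.** *There are polynomials $w_c$, for $c\in C$, of degree $\tilde O(\sqrt k)$ such that $\sum_c|w_c(x)|\le2$ for every $x$. Moreover, for every center $c^*$ nearest to $x$ and every $\Gamma$-Lipschitz $\varphi:C\to\mathbb R$,*

$$\Bigl|\sum_cw_c(x)\varphi(c)-\varphi(c^*)\Bigr|\le4k^3\,\Gamma\,\Delta(x).$$

*Proof.* Choose a center $c_v$ in each node $v$, and write $v^-$ for the parent of $v$. Let $b_v$ be given by Lemma A.3 for $g_v$, with $Z=C$ and $\eta=1/(4k)$. Define

$$W_x(\varphi)=\varphi(c_{\rm root})+\sum_{v\ne{\rm root}}b_v(x)\bigl(\varphi(c_v)-\varphi(c_{v^-})\bigr).$$

With $g_v$ in place of $b_v$, this telescopes to $\varphi(c(x))$. Hence $|W_x(\varphi)|\le2\|\varphi\|_\infty$ and $W_{c^*}(\varphi)=\varphi(c^*)$.

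If $b_v(x)\ne b_v(c^*)$, then a pair used above $v$ is misleading, so the centers in $v^-$ have diameter at most $R$. Also $|b_v(x)-b_v(c^*)|\le2$. Therefore $|W_x(\varphi)-\varphi(c^*)|\le4k\Gamma R$. Let $w_c(x)$ be the coefficient of $\varphi(c)$ in the average of $W_x$ over the random tree, and apply (4). ∎

**Completing the proof.** Choose an integer $s\ge2$, with $s=O(\log(k/\varepsilon))$, such that $12k^3s(3/4)^{s-1}\le\varepsilon$. Let $G(u)=u\bigl(\frac{1+u}2\bigr)^s$. For centers $a\ne c$, put

$$u_{ac}(x)=\frac{d(x,a)-d(x,c)}{d(a,c)}\in[-1,1],\qquad h_a(x,c)=d(x,a)-d(a,c)\,G(u_{ac}(x)),$$

and let $h_a(x,a)=d(x,a)$. Take $J$ from Lemma B.3 with $\delta=\varepsilon/(13k^3s)$, and define

$$P_a(x)=\sum_cw_c(x)\,h_a(x,c),\qquad P(x)=\sum_a\mathbb P[J=a]\,P_a(x).$$

Since $u_{ac}$ is affine in $x$, the polynomial $P$ has degree $\tilde O(\Lambda)$. Fix $x$ and a nearest center $c^*$, and abbreviate $\Delta=\Delta(x)$.

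*The value at $c^*$.* Suppose $a\ne c^*$, and let $D=d(a,c^*)$ and $u=u_{ac^*}(x)\ge0$. The triangle inequality gives $D(1-u)\le2\Delta$. Also

$$h_a(x,c^*)-\Delta=Du\Bigl(1-\bigl(\tfrac{1+u}2\bigr)^s\Bigr)\le\tfrac s2D(1-u).$$

So for every $a$, including $a=c^*$,

$$\Delta\le h_a(x,c^*)\le\min\{d(x,a),\,(1+s)\Delta\}.\tag{5}$$

*Dependence on $c$.* Suppose that a function $G_0$ on $[-1,1]$ is bounded by $\gamma$ in absolute value and is $\gamma$-Lipschitz. On the convex cone $|v|\le D$, the function $DG_0(v/D)$, extended by $0$ at the apex, is $\gamma$-Lipschitz in $v$ and $2\gamma$-Lipschitz in $D$. Hence $c\mapsto d(a,c)G_0(u_{ac}(x))$ is $3\gamma$-Lipschitz.

For $G$ itself we can take $\gamma=s$. Lemma B.4 and (5) then give, for every $a$,

$$|P_a(x)-\Delta|\le13k^3s\,\Delta.\tag{6}$$

*Good centers.* Suppose that $d(x,a)\le(1+2\varepsilon)\Delta$. Split $G=G_1+G_2$, where $G_1(u)=G(\min\{u,1/2\})$. For $G_1$ we can take $\gamma=s(3/4)^{s-1}$. Since $0\le G_2(u)\le\max\{u,0\}$, we have $0\le d(a,c)G_2(u_{ac}(x))\le2\varepsilon\Delta$ for every $c$.

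Apply the Lipschitz bound of Lemma B.4 to the first part, and $\sum_c|w_c|\le2$ to the second. This gives $|P_a(x)-h_a(x,c^*)|\le\varepsilon\Delta+6\varepsilon\Delta$. By (5), $|P_a(x)-\Delta|\le9\varepsilon\Delta$.

The other centers are selected with total probability at most $\delta$. So (6) gives $|P(x)-\Delta|\le10\varepsilon\Delta$. Running the construction with $\varepsilon/40$ and dividing $P$ by $1-\varepsilon/4$ proves the theorem. ∎

### B.2 Proof of Theorem 3.3

We give one construction for each term of $\Lambda$.

**The term $\sqrt{k/\varepsilon}$.** Let $r=\lfloor1/(20\varepsilon)\rfloor$ and $n=kr$. Take as centers $k$ disjoint blocks $B_j$ of size $r$. Then

$$\Delta_C(x)=|x|+r-2\max_j|x\cap B_j|.$$

Let $q(t)$ be the symmetrization of $(|x|+r-P)/2$, and let $M(t)$ be the average of $\max_j|x\cap B_j|$ at weight $t$. Then $M(1)=1$, $M(2)\le3/2$ and $0\le M(t)\le t$.

For $t=1,\dots,n$, the polynomial $(q(t)-q(0))/t$ is within $\varepsilon r/t+\varepsilon/2\le0.075$ of $M(t)/t$. It is therefore bounded by $2$ at these points, and it drops by at least $0.1$ between $t=1$ and $t=2$. By (F2), $\deg P=\Omega(\sqrt n)=\Omega(\sqrt{k/\varepsilon})$.

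**The term $k^{1/4}/\varepsilon$.** Put

$$D=\lceil10\log_2(k/\varepsilon)\rceil,\qquad\tau=200D\varepsilon,\qquad M=\lfloor1/(6\tau D)\rfloor.$$

We may assume $k\tau^2D^4\le1/100$, since otherwise $k^{1/4}/\varepsilon=\tilde O(\sqrt{k/\varepsilon})$ and the first construction suffices. Then $k\le\varepsilon^{-2}$, $M\ge1$ and $M=\tilde\Theta(1/\varepsilon)$.

*Two distributions on the circle.* Let $X+D$ have law $\operatorname{Bin}(2D,1/2)$. Let $\mu_1$ and $\mu_0$ be the laws of $\tau(1-X^2)$ conditioned on $X$ being even and odd, respectively. Both are supported on

$$\mathcal G=\{\tau(1-j^2):j=0,\dots,D\}\subseteq[-\tau D^2,\tau].$$

The only positive point of $\mathcal G$ is $\tau$. We have $\mu_0(\tau)=0$ and $\mu_1(\tau)=2\binom{2D}D4^{-D}\ge1/D$.

A finite difference of order $2D$ annihilates polynomials of smaller degree, so $\mu_0$ and $\mu_1$ have the same moments of order less than $D$. By Taylor's theorem, their Fourier coefficients at integers $|\xi|\le M$ differ by at most $2(D/6)^D/D!\le2^{1-D}$.

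Let $\gamma=\varepsilon/k$. Define $\nu_0$ as $(1-\gamma)\mu_0$ plus $\gamma$ times the uniform law on the circle. Define $\nu_1$ as $(1-\gamma)\mu_1$ plus the measure whose density with respect to the uniform law is

$$\gamma+(1-\gamma)\sum_{0<|\xi|\le M}\bigl(\hat\mu_0(\xi)-\hat\mu_1(\xi)\bigr)e^{\mathrm i\xi s}.$$

This density is real, and it is nonnegative because $2M\cdot2^{1-D}\le\gamma$. So $\nu_0$ and $\nu_1$ are probability measures with *equal* Fourier coefficients at all $|\xi|\le M$.

*The centers.* We use $\pm1$ coordinates. Let $r=n=\lceil(k/\varepsilon)^5\rceil$, and draw $\chi_1,\dots,\chi_n$ independently and uniformly from $\{\pm1\}^k$. The $j$th center is $c_j=(\chi_{ij})_{i\le n}$. For a small absolute constant $c_0>0$, set

$$q=\bigl\lceil c_0\sqrt{k/D}\bigr\rceil,\qquad\lambda=\left\lfloor\min\left\{\frac{M^2}{4\ln(8k)},\;M\sqrt{\frac q{4\ln(2n+1)}}\right\}\right\rfloor.$$

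With positive probability, the centers are distinct and the following two properties hold.

- (a) For all $s\in\mathcal G^k$ and all $j$, the average $\frac1n\sum_i\chi_{ij}\sin\langle s,\chi_i\rangle$ is within $\varepsilon$ of its expectation $\sin s_j\prod_{l\ne j}\cos s_l$.
- (b) Every sum $\sum_{i\in S}\pm\chi_i$ with $|S|\le\lambda$ has fewer than $q$ entries of absolute value above $M$.

Indeed, (a) or distinctness fails with probability at most $2k(D+1)^ke^{-n\varepsilon^2/2}+k^22^{-n}<1/2$. Property (b) is trivial if $\lambda=0$. Otherwise, since the entries of each sum are independent, it fails with probability at most $(2n+1)^\lambda\bigl(2ke^{-M^2/(2\lambda)}\bigr)^q\le1/4$. Fix such centers.

*The contradiction.* Suppose that $\deg P\le\lambda$. Then $Q=1-2P/n$ is within $4\varepsilon$ of $\max_j\langle c_j,x\rangle/n$. Let $\bar Q(s)$ be the expectation of $Q(x)$ when the $x_i$ are independent with means $\sin\langle s,\chi_i\rangle$. Then $|\bar Q|\le2$ everywhere. By multilinearity, $\bar Q$ is a trigonometric polynomial whose frequencies are sums as in (b).

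Each $\langle c_j,x\rangle/n$ has variance at most $1/n$, so the expected largest deviation from the means is at most $\sqrt{k/n}\le\varepsilon$. By (a), on $\mathcal G^k$ the function $\bar Q$ is therefore within $6\varepsilon$ of

$$f(s)=\max_j\;\sin s_j\prod_{l\ne j}\cos s_l.$$

On $\mathcal G^k$ the products of cosines are at least $0.99$. If moreover $s_k=0$, then $f(s)\in[\tau/2,\tau]$ when some $s_j=\tau$, and $f(s)=0$ otherwise.

For $z\in\{0,1\}^{k-1}$, draw $s_j\sim\nu_{z_j}$ independently, set $s_k=0$, and let $A(z)=\mathbb E\,\bar Q(s)$. The contribution of a frequency $\xi$ depends only on those $z_j$ with $|\xi_j|>M$. By (b), $A$ has degree at most $q-1<c_0\sqrt{k/D}$.

Replacing each $\nu_b$ by $\mu_b$ changes the expectation by at most $4k\gamma=4\varepsilon$. Hence $|A|\le2\tau$ and $A(0)\le10\varepsilon$, while $A(z)\ge\tau/(2D)-10\varepsilon=90\varepsilon$ when $|z|=1$. By (F2), $\deg A=\Omega(\sqrt{k/D})$, which is a contradiction for small $c_0$. Therefore

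$$\deg P\ge\lambda+1=\tilde\Omega\bigl(\min\{\varepsilon^{-2},\,k^{1/4}/\varepsilon\}\bigr)=\tilde\Omega(k^{1/4}/\varepsilon).\qquad∎$$

### B.3 Proof of Theorem 3.1

**Upper bounds.** Let $\pi$ and $\pi'$ be $\lambda$-equivalent, where $\lambda$ is the degree bound of Theorem 3.2. For every $C$ with $|C|\le k$,

$$\operatorname{cost}_\pi(C)\le\mathbb E_\pi P=\mathbb E_{\pi'}P\le(1+\varepsilon)\operatorname{cost}_{\pi'}(C).$$

So $\kappa_k(\pi)\le(1+\varepsilon)\kappa_k(\pi')$, and a set that is optimal for $\pi'$ is $(1+\varepsilon)^2$-optimal for $\pi$. Rescaling $\varepsilon$ gives both upper bounds.

**From the cube to rankings.** Map a point $x$ to the ranking that places alternatives $a_i$ and $b_i$ in positions $2i-1$ and $2i$, in the order given by $x_i$. This map is an isometry, and each comparison reveals at most one bit of $x$. Any center can be replaced by the embedded ranking that orders all pairs $\{a_i,b_i\}$ in the same way. This does not increase its distance to any embedded ranking. It thus suffices to prove the lower bounds on the cube. We use unnormalized measures of equal total mass.

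**Lower bound for the value.** Take $C$ and $r$ from Theorem 3.3, and write $\Delta=\Delta_C$. Let $\lambda+1$ be the least degree of a polynomial as in that theorem. We may assume $\lambda\ge1$, since both loads are at least $1$.

By linear programming duality, there are probability measures $\mu$ and $\mu'$ that agree on all polynomials of degree at most $\lambda$ and satisfy

$$\mathbb E_\mu\Delta-\mathbb E_{\mu'}\Delta>2\varepsilon(r+S),\qquad S:=\mathbb E_\mu|x|=\mathbb E_{\mu'}|x|.\tag{7}$$

Both expectations of $\Delta$ are at most $r+S$. Add to both measures a very large mass at each point of $C$. Then $C$ is the optimal set of $k$ centers for both, and the optimal costs are $\mathbb E_\mu\Delta$ and $\mathbb E_{\mu'}\Delta$. By (7), $\lambda_{\rm val}(k,\varepsilon)>\lambda$.

**Lower bound for finding centers.** We allow $k+1$ centers. The large masses force every near-optimal solution to have the form $C\cup\{z\}$. We give the free center $z$ two competing uses.

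First, append $r$ coordinates, equal to $0$ on $C$ and its large masses, and equal to $1$ on the points drawn from $\mu$ or $\mu'$. Let $o$ be the point that is $0$ on the old coordinates and $1$ on the new ones. In both measures, give $o$ an additional mass $A=1+S/r$. Its distance $e$ to $C$ lies in $[r,2r]$. With the centers $C$ alone, the two costs are

$$X=Ae+r+\mathbb E_\mu\Delta\qquad\text{and}\qquad X'=Ae+r+\mathbb E_{\mu'}\Delta.$$

They satisfy $S<X'<X\le4(r+S)$.

Since $r+\Delta(x)\ge|x|$, adding $z=o$ makes both costs exactly $S$. No $z$ does better. If $d(o,z)\ge e$, the added mass at $o$ alone pays $Ae\ge S$. Otherwise it pays at least $d(o,z)$, while each $x$ pays at least $|x|-d(o,z)$.

Second, append $R$ further coordinates, equal to $0$ on all points so far. Let $y$ be the point whose ones are exactly these coordinates. With $\bar X=(X+X')/2$, give $y$ mass $(\bar X-S)/R$ in both measures, and let $R\to\infty$. The choice $z=y$ costs $X$ and $X'$, respectively. The choice $z=o$ costs $\bar X+o(1)$ for both. An arbitrary $z$ falls into one of two cases.

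- If $z$ has more than $n+r$ ones among the last $R$ coordinates, it helps no point except $y$. Its approximation ratio on the first measure is at least $X/\bar X-o(1)$.
- Otherwise $y$ pays at least $\bar X-S-o(1)$. The ratio on the second measure is then at least $\bar X/X'-o(1)$.

By (7), both ratios exceed $1+\varepsilon/4$ for large $R$. The two measures remain $\lambda$-equivalent, so $\lambda_{\rm find}(k+1,\varepsilon/4)>\lambda$. ∎

### B.4 Proofs of Propositions 3.4 and 3.5

Suppose that $|C|=k$ and that no polynomial of degree $\lambda$ lies between $\Delta_C$ and $\alpha\Delta_C$. Farkas' lemma gives $\lambda$-equivalent measures with $\mathbb E_\mu\Delta_C>\alpha\,\mathbb E_{\mu'}\Delta_C$. Adding large masses on $C$, as in Appendix B.3, shows that load $\lambda$ does not determine $\kappa_k$ within a factor $\alpha$. Both propositions thus reduce to statements about such polynomials.

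*Proof of Proposition 3.4.* For two centers $c,c'$ at distance $D\ge1$, write

$$\Delta_C(x)=\ell(x)+\tfrac D2\,(1-|u|),\qquad u=\frac{d(x,c)-d(x,c')}D.$$

Here $\ell(x)\ge0$ counts the coordinates on which $x$ differs from both centers. Both $\ell$ and $u$ are affine in $x$.

The inequalities $1-|u|\le1-u^2\le2(1-|u|)$ give the factor $2$ at degree $2$. By (F3), some polynomial of degree $O(1/\varepsilon)$ lies between $1/(1+|u|)$ and $(1+\varepsilon)/(1+|u|)$ on $[-1,1]$. Multiplying it by $1-u^2$ gives the upper bound.

For the lower bound, take $C=\{0^n,1^n\}$. Symmetrizing a polynomial between $\Delta_C$ and $(1+\varepsilon)\Delta_C$ yields an approximation of $|u|$ within $\varepsilon$ on $n+1$ equally spaced points of $[-1,1]$. Let $n\to\infty$ at fixed degree, pass to a convergent subsequence, and apply (F3). ∎

*Proof of Proposition 3.5.* Let $C$ consist of the unit vectors of $\{0,1\}^k$, so that $\Delta_C(x)=\bigl||x|-1\bigr|$. The symmetrization $p$ of a polynomial between $\Delta_C$ and $\alpha\Delta_C$ vanishes at $1$. The polynomial $p(t)/(t-1)$ lies in $[-\alpha,-1]$ at $t=0$, and in $[1,\alpha]$ at every even $t$ with $2\le t\le k$. Apply (F2) in the variable $t/2$. ∎

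### B.5 Proof of Theorem 4.2

Fix $C$, and let $n=\binom m2$. Let $I$ be a list of $t$ independent uniform coordinates, and write $x_I$ and $C_I$ for restrictions to $I$. By Hoeffding's lemma and the usual bound on an expected maximum, every $x$ satisfies

$$\left|\mathbb E_I\,\frac{\Delta_{C_I}(x_I)}t-\frac{\Delta_C(x)}n\right|\le\sqrt{\frac{\ln(2k)}{2t}}\le\eta.$$

Let $P_I$ be the polynomial of Theorem 3.2 for $C_I\subseteq\{0,1\}^t$. Since $0\le P_I/t\le2$, we can write

$$P_I(y)/t=\sum_{S\subseteq[t],\,|S|\le\lambda}\alpha_S(I)\,(-1)^{\sum_{j\in S}y_j},\qquad|\alpha_S(I)|\le2.$$

Let $\bar\alpha_S$ be the conditional expectation of $\alpha_S(I)$ given the entries of $I$ at the positions in $S$. For a voter $x$ who is asked the pairs $i_1,\dots,i_\lambda$, compute

$$Z_C=\sum_{|S|\le\lambda}\bar\alpha_S(i_1,\dots,i_{|S|})\,(-1)^{x_{i_1}+\dots+x_{i_{|S|}}}.$$

Then $|Z_C|\le2(t+1)^\lambda$ and $\mathbb E Z_C=\mathbb E\,P_I(x_I)/t$. This mean lies between $\operatorname{cost}_\pi(C)/n-\eta$ and $(1+\varepsilon)\operatorname{cost}_\pi(C)/n+2\eta$.

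There are at most $m^{km}$ sets $C$, and the same answers serve all of them. By Hoeffding's inequality and a union bound, for the stated $N$, all empirical means of the $Z_C$ are within $\eta$ of their expectations with probability at least $1-\delta$. Let $\hat c(C)$ be $n$ times the empirical mean of $Z_C$. ∎
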